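# The Natarajan dimension of neural networks with few linear or ReLU nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks with $p$ weights have VC dimension $O(p\log p)$ when all activations are binary, and can reach $p^2$ once linear or ReLU nodes are allowed. We ask how the dimension depends on the number $k$ of such nodes. For $d$-class networks with $p$ hidden weights and unrestricted skip connections, the largest Natarajan dimension is $\Theta(p^{3/2}k^{1/2}+pd)$ for all $1\le k\le p$. In particular, a single linear node raises the VC dimension from $p\log p$ to $p^{3/2}$. We also find the order for every bound on the length of skip connections, and we find the leading constant: the maximum is $(1+o(1))\sqrt{k}\,(2p/3)^{3/2}$ when $k=o(p/\log^2p)$ and $d=o(\sqrt{kp})$.

## 1 Backgrounds

The number of samples that empirical risk minimization needs depends on how many labelings the function class can fit. For neural networks, this depends strongly on the activations. Jin (2022) bounds the Natarajan dimension of multi-class networks whose nodes may be binary, linear or ReLU. That paper also points out that admitting linear nodes changes the VC dimension bound from $p\log p$ to $p^2$.

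The comparison is between a network with no linear nodes and a network with as many as it likes. How many does it take to produce the change? We show that, with skip connections, one node produces half of it in the exponent, while all of it requires $\Omega(p)$ nodes.

### 1.1 Natarajan dimension

**Definition 1** (Natarajan, 1989). A class $\mathcal H$ of functions $\mathcal X\to\{1,\dots,d\}$ *N-shatters* $x_1,\dots,x_N$ if there are labels $y_i<y_i'$ such that every element of $\prod_i\{y_i,y_i'\}$ equals $(f(x_1),\dots,f(x_N))$ for some $f\in\mathcal H$. The Natarajan dimension $d_N(\mathcal H)$ is the largest such $N$.

This dimension determines the sample complexity of multi-class PAC learning up to logarithmic factors (Daniely et al., 2011). For $d=2$ it is the VC dimension, and to our knowledge our results are new in that case too.

Section 2 gives the order of the dimension, Section 3 gives its leading constant, and Section 4 contains the proofs. Logarithms are to base 2 unless indicated, and implied constants are absolute.

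### 1.2 Growth functions

Our upper bounds use a growth function for the hidden layers.

**Definition 2.** The *state* of a network on an input records, for every hidden node, whether its pre-activation is positive. For a fixed structure and inputs $x_1,\dots,x_N$, we write $\Gamma$ for the number of $N$-tuples of states that occur as the weights vary.

A single input can have exponentially many states in $p$, and enumerating them leads to the quadratic bound. We instead partition the weight space so that, on each part, every input has a short list of candidate states. Binary nodes with many parents are few, so their outputs can be enumerated. Those with few parents are all governed by one hyperplane arrangement in $\mathbb R^k$.

### 1.3 Related work

For binary activations, the largest VC dimension is $\Theta(p\log p)$ (Baum and Haussler, 1989; Maass, 1994). With linear nodes it is $\Theta(p^2)$ (Goldberg and Jerrum, 1995; Koiran and Sontag, 1997). Jin (2022) proves the multi-class bound $O(dp^2)$.

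For piecewise linear networks with $L$ layers and $U$ nodes, Bartlett et al. (2019) prove the upper bounds $O(pL\log p)$ and $O(pU)$ and the lower bound $\Omega(pL\log(p/L))$. Their lower bound also holds for binary and linear activations. These upper bounds do not separate binary nodes from the others, so at unrestricted depth they give only $O(p^2)$, even when $k=1$.

The closest work is Kong et al. (2025), on fully connected binary networks of width $n$ and depth $L$. Up to logarithmic factors, they find VC dimension $Ln^2$ with skip connections from the input, and $\max\{Ln^2,L^2na\}$ with $a$ linear nodes in every layer. Neither model has skip connections that leave a hidden linear node. These are the source of the exponent $3/2$.

Our lower bounds use bit extraction (Koiran and Sontag, 1997; Bartlett et al., 1998), taking several bits per layer as in Bartlett et al. (2019). Kong et al. (2025) decode an input coordinate by reading it repeatedly through skip connections, and we do the same to a stored weight. Our upper bounds build on the successive partitions of weight space in Bartlett et al. (1998). The leading constant also uses the sampling idea of Clarkson (1995) from linear programming.

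## 2 Neural network function class with bounded span

A structure $S$ has an input layer $0$, nonempty hidden layers $1,\dots,L-1$, and $d$ output nodes. Every hidden node $v$ has a nonempty set $\mathcal N_v$ of parents in earlier layers, whose size is the *fan-in* of $v$. The node computes

$$f_v(x)=\sigma_v\Big(\sum_{u\in\mathcal N_v}w_{u,v}f_u(x)\Big),$$

where input nodes return the coordinates of $x\in\mathbb R^m$. A hidden node is *binary* if $\sigma_v(z)=\mathbf 1\{z>0\}$, and *analog* if $\sigma_v(z)=z$ or $\sigma_v(z)=\max\{z,0\}$. The prediction is

$$f(x;w,\theta)=\operatorname*{argmax}_{1\le y\le d}\ \sum_{u\text{ in layer }L-1}\theta_{y,u}f_u(x),$$

with ties going to the smallest label. Let $\Pi_S$ be the class obtained by varying $w$ and $\theta$. The *span* of $S$ is the largest difference between the layer of a node and the layer of one of its parents. The networks of Jin (2022) are those of span 1.

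We write $D(p,k,s,d)$ for the maximum of $d_N(\Pi_S)$ over structures with at most $p$ hidden weights $w_{u,v}$, at most $k$ analog nodes, and span at most $s$. Depth and input dimension are unrestricted. Such a structure has at most $p$ hidden nodes, and its number $q$ of output weights is at most $pd$.

**Theorem 1.** *Let $p\ge3$, $1\le k\le p$, $1\le s\le\infty$ and $d\ge2$, and put $\tau=\min\{s,\lfloor\sqrt{p/k}\rfloor\}$. Then*

$$D(p,k,s,d)=\Theta\Big(pk\tau\log\frac{2p}{k\tau^2}+pd\Big).$$

*The lower bound holds with three input nodes, and with the analog nodes all linear or all ReLU.*

The two extreme spans give

$$D(p,k,1,d)=\Theta\Big(pk\log\frac{2p}{k}+pd\Big),\qquad D(p,k,\infty,d)=\Theta\big(p^{3/2}k^{1/2}+pd\big).$$

Fix $d$. Without skip connections, a bounded number of analog nodes leaves the order $p\log p$ unchanged. With one analog node and span $s\le\sqrt p$, the order is $ps\log(2p/s^2)$, which rises to $p^{3/2}$. Longer connections do not increase it further. At every span, quadratic dimension requires $k=\Omega(p)$.

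**Remark 1.** A bias is a connection from a node with constant output 1. Such a node can be kept in every layer, starting from a constant input, at the price of one weight per layer. With unrestricted span the constant input alone suffices. Our results therefore also hold for networks with biases, provided these are counted as weights.

## 3 Neural network function class with unrestricted span

We now take $s=\infty$, let $p\to\infty$, and assume

$$1\le k=o(p/\log^2p),\qquad 2\le d=o(\sqrt{kp}).\tag{1}$$

Consider a structure $S$ with at most $p$ hidden weights and $k$ analog nodes. Let $h(t)$ be the number of its binary nodes with fan-in greater than $t$, and define

$$A(S)=\text{number of weights entering analog nodes},\qquad B(S)=\min_{t\in\{0,1,\dots\}}\{kt+h(t)\}.$$

One may think of $A(S)$ as the number of real numbers the network can store, and of $B(S)$ as the number of bits it can read from each.

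**Theorem 2.** *Under (1), uniformly over such structures,*

$$d_N(\Pi_S)\le A(S)B(S)+o\big(p^{3/2}k^{1/2}\big).$$

Storing and reading compete for the same $p$ weights. The best division gives the leading constant.

**Theorem 3.** *Under (1),*

$$D(p,k,\infty,d)=(1+o(1))\,\sqrt{k}\,\Big(\frac{2p}{3}\Big)^{3/2}.$$

*Every sequence of structures attaining this asymptotic value has $A(S)=(2/3+o(1))p$.*

Thus the largest VC dimension with a single linear or ReLU node is asymptotic to $(2p/3)^{3/2}$. In an extremal network, two thirds of the weights enter that node.

**Remark 2.** The construction for Theorem 3 uses input dimension of order $p$ and weights with $\Theta(\sqrt{kp})$ binary digits. We do not determine the leading constant for bounded input dimension or outside (1). Theorem 1 still gives the order there, provided there are at least three inputs.

## 4 Technical proofs

We first collect the tools shared by the upper bounds, and then prove the theorems in order.

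### 4.1 Auxiliary lemmas

**Lemma 1** (Goldberg and Jerrum, 1995, Corollary 2.1). *If $P\ge\nu\ge1$ and $\Delta\ge1$, then $P$ polynomials of degree at most $\Delta$ in $\nu$ real variables take at most $(8e\Delta P/\nu)^\nu$ sign vectors in $\{-,0,+\}^P$.*

We describe partitions of the weight space by *queries* about an unknown $w$, each chosen using the earlier answers. The *cost* of a query is the logarithm of its number of possible answers. Asking for the signs of $P\ge1$ polynomials of degree at most $\Delta$ that involve only $\nu$ weights costs at most

$$\nu\log(8e\Delta P).\tag{2}$$

This follows from Lemma 1 if $P\ge\nu$, and from the bound $3^P$ otherwise.

If the total cost is at most $E$ for every $w$, there are at most $2^E$ answer sequences. Indeed, choosing each answer uniformly at random produces every sequence with probability at least $2^{-E}$. If the answers determine all states, we conclude that $\log\Gamma\le E$.

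**Lemma 2.** *Let $g_1,\dots,g_h$ be affine functions on $\mathbb R^\kappa$. The set of patterns $(\mathbf 1\{g_j(z)>0\})_{j\le h}$, $z\in\mathbb R^\kappa$, has at most $\binom{h+\kappa}{\kappa}$ elements. This set is determined by the signs of the square minors of the $h\times(\kappa+1)$ coefficient matrix. There are at most $(h+1)\binom{h+\kappa}{\kappa}$ such minors.*

*Proof.* Choose one point for each pattern and subtract a small positive constant from every $g_j$. The chosen points then lie in distinct open cells of an arrangement of at most $h$ hyperplanes. The number of cells is at most $\sum_{j\le\kappa}\binom hj\le\binom{h+\kappa}{\kappa}$.

Append an identity matrix of order $\kappa+1$ below the coefficient matrix. Up to fixed signs, the maximal minors of the result are 1 and the square minors of the original. For a matrix of full column rank, the signs of the maximal minors determine the set of sign vectors of the column space. (The chirotope of an oriented matroid determines its covectors; see Björner et al., 1999, Chapter 3.) The vectors in this column space with positive last coordinate are the positive multiples of $(g_1(z),\dots,g_h(z),z,1)$. This proves the second claim.

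Finally, the number of square minors is $\binom{h+\kappa+1}{\kappa+1}-1\le(h+1)\binom{h+\kappa}{\kappa}$. $\square$

The next lemma accounts for the output layer. It uses the standard device of describing a linear classifier by a vertex of its feasible set.

**Lemma 3.** *If $\Pi_S$ N-shatters $x_1,\dots,x_N$, with $N\ge1$, then*

$$N\le\log\Gamma+q\log\frac{e(2N+q)}{q}+O\big(p\log(Npq)\big).$$

*Proof.* Fix a tuple of states. For the weights that produce it, the output of each hidden node on $x_i$ is a fixed polynomial in $w$ of degree at most $k$. The score of $y_i'$ minus the score of $y_i$ is therefore $\langle a_i(w),\theta\rangle$, where $a_i$ is a fixed polynomial map of degree at most $k$. When the prediction lies in $\{y_i,y_i'\}$, it equals $y_i'$ exactly when this difference is positive.

Consider a pattern $\beta_i=\mathbf 1\{\langle a_i(w),\theta\rangle>0\}$ that is realized at some $(w,\theta)$. For this $w$, impose on $\theta$ the constraints $\langle a_i(w),\theta\rangle\ge1$ where $\beta_i=1$, and $\langle a_i(w),\theta\rangle\le0$ where $\beta_i=0$. They define a nonempty polyhedron. Its intersection with some closed orthant has a vertex $\theta^*$, which is the unique solution of $q$ of the $2N+q$ equations

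$$\langle a_i(w),\theta\rangle=0,\qquad\langle a_i(w),\theta\rangle=1,\qquad\theta_j=0.$$

For a fixed choice of equations, Cramer's rule gives $\theta^*=\xi(w)/\eta(w)$, with polynomials of degree at most $qk$. Then $\beta$ is determined by the signs of the $N$ polynomials $\eta(w)\langle a_i(w),\xi(w)\rangle$, of degree at most $3qk$. Summing over tuples of states and choices of equations, (2) gives

$$2^N\le\Gamma\binom{2N+q}{q}(24e\,qkN)^p.$$

Taking logarithms proves the lemma. $\square$

**Lemma 4.** *Let $z^*$ be the least-norm point of a nonempty polyhedron in $\mathbb R^k$ given by non-strict inequalities. Then $z^*$ is also the least-norm point of a subsystem of at most $k$ inequalities that are tight at $z^*$ and have linearly independent normals. Writing these as equations $Fz=c$, we have $z^*=F^\top(FF^\top)^{-1}c$. The empty subsystem gives $z^*=0$.*

*Proof.* By optimality, $z^*$ is a nonnegative combination of the inward normals of the tight inequalities. By the conic form of Carathéodory's theorem, linearly independent normals suffice. The same combination certifies optimality for the corresponding subsystem. It also places $z^*$ in the row space of $F$, which gives the formula. $\square$

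Both upper bounds use the following notation. Let $v$ be a binary node, and let $b$ assign outputs to its binary parents. We write $g_{i,v,b}(z)$ for the pre-activation of $v$ when the input is $x_i$, the binary parents output $b$, and the analog nodes output $z\in\mathbb R^k$. This function is affine in $z$, and its coefficients are linear in the weights entering $v$.

Let $z_i$ be the true vector of analog outputs on $x_i$, padded with zeros if there are fewer than $k$ analog nodes. The *table* of $v$ at $x_i$ is the Boolean function $b\mapsto\mathbf 1\{g_{i,v,b}(z_i)>0\}$.

### 4.2 Proof of Theorem 1

Put $\rho=p/(k\tau^2)\ge1$ and $\Phi=k\tau\log(2\rho)$. We must show that $D(p,k,s,d)=\Theta(p\Phi+pd)$.

**Upper bound.** Let $x_1,\dots,x_N$ be N-shattered. Call a binary node *light* if its fan-in is at most $\tau$, and *heavy* otherwise. The number $h$ of heavy nodes is at most $p/\tau=k\tau\rho$. Set

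$$H=p2^\tau,\qquad M_1=\binom{H+k}{k},\qquad M_2=\begin{cases}\binom{h+ks}{ks}&\text{if }\tau=s,\\[2pt] 2^h&\text{if }\tau<s,\end{cases}\qquad M=M_1M_2.$$

We have $\log M_1\le k\log(2e\,2^\tau\tau^2\rho)=O(\Phi)$. If $\tau=s$, then $\log M_2\le k\tau\log(e(1+\rho))$. If $\tau<s$, then $\rho\le4$ and $\log M_2\le4k\tau$. Hence $\log M=O(\Phi)$. Note also that $M\ge\max\{H+1,2^k\}$. We determine the states in three steps.

*Step 1: light nodes.* For each $i$, there are at most $H$ functions $g_{i,v,b}$ with $v$ light. Ask for the signs of the minors of their coefficient matrix, for all $i$ at once. These are at most $NM^2$ polynomials of degree at most $k+1$, so the cost is $O(p\log(NM))$. By Lemma 2, we now have for each $i$ a list of at most $M_1$ candidates for the collection of all light tables. The list contains the true collection.

*Step 2: heavy nodes.* We produce, for each $i$, a list of at most $M$ candidates for the outputs of all binary nodes, again containing the true one. The light tables and the heavy outputs together determine all binary outputs. If $\tau<s$, it is therefore enough to enumerate the $2^h$ heavy outputs.

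If $\tau=s$, we proceed layer by layer. Suppose that layer $\ell$ has $h_\ell$ heavy nodes and $p_\ell$ incoming weights, and that $\kappa_\ell$ analog nodes have a child in it. The bound on the span gives $\sum_\ell\kappa_\ell\le ks$.

Before layer $\ell$, a candidate consists of the light tables and the binary outputs of the earlier layers. It fixes the light outputs of layer $\ell$, and it fixes the assignment $b$ at every heavy node $v$ of that layer. The resulting $h_\ell$ functions $g_{i,v,b}$ involve only $\kappa_\ell$ coordinates of $z$. Ask for the signs of their minors, for all $i$ and all current candidates at once. By Lemma 2, we can then replace each candidate by at most $\binom{h_\ell+\kappa_\ell}{\kappa_\ell}$ extensions without losing the true one.

Vandermonde's identity gives

$$\prod_\ell\binom{h_\ell+\kappa_\ell}{\kappa_\ell}\le\binom{h+ks}{ks},$$

so no list exceeds $M$. The query at layer $\ell$ has at most $N(p+1)M$ polynomials of degree at most $k+1$. They involve only the $p_\ell$ weights entering that layer. The total cost is $\sum_\ell O(p_\ell\log(NM))=O(p\log(NM))$.

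*Step 3: selecting the true state.* Extend each candidate by all possible states of the analog nodes, of which there are at most $2^k$. Under a candidate state, every pre-activation is a formal polynomial in $w$ of degree at most $k+1$. Ask for the signs of all these polynomials. There are at most $NM2^kp\le NM^3$ of them, so the cost is $O(p\log(NM))$. By induction over the layers, the true state is the only candidate that agrees with the signs of its own polynomials.

Thus $\log\Gamma=O(p\log(NM))$. If $N\le q$, we are done. Otherwise Lemma 3 gives, for an absolute constant $C$,

$$N\le q\log(3eN/q)+Cp\log(NM).$$

One of the two terms is at least $N/2$. If it is the first, then $N=O(q)$. If it is the second, then $p\le M$ gives $N/p\le2C(\log(N/p)+2\log M)$, so $N=O(p\log M)$. In both cases $N=O(pd+p\Phi)$.

**The lower bound $\Omega(pd)$.** This is the usual contribution of a linear multi-class predictor (see Daniely et al., 2012). We check that one analog node suffices.

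Let $n=\lfloor(p-1)/2\rfloor$, and take the inputs $(j,c,1)$ with integers $1\le j\le n$ and $1\le c<d$. Use one hidden layer, containing an analog copy of $c$ and the step functions $\mathbf 1\{j-j'+\frac12>0\}$ for $1\le j'\le n$. This needs $2n+1\le p$ weights. Every function of $j$ is a linear combination of these steps.

Given $\varepsilon_{j,c}\in\{\pm\frac12\}$, we can therefore make the score of class $y+1$ minus the score of class $y$ equal to $c-y+\varepsilon_{j,y}$. This is positive for $y<c$ and negative for $y>c$. The prediction is $c+1$ if $\varepsilon_{j,c}>0$, and $c$ otherwise. Hence $n(d-1)$ points are N-shattered.

**The lower bound $\Omega(p\Phi)$.** Take positive integers $A,K,n,r$ with $n\le s$, and put $R=3^r$ and $B=Knr$. We shatter the inputs $(a,j,1)$ with integers $1\le a\le A$ and $1\le j\le B$. Let $\beta_{a,j}\in\{0,1\}$ be arbitrary. Each layer contains a constant node as in Remark 1.

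Layer 1 contains the step functions of $a$ and of $j$. An analog node in layer 2 can then compute

$$z=\sum_{l=1}^B\beta_{a,l}3^{-l}+3^{-j}+\tfrac12\,3^{-B}\in(0,1).$$

The first $B$ ternary digits of $z$ include a 2 exactly when $\beta_{a,j}=1$. All later digits equal 1, which rules out ties in the comparisons below. We search for a digit 2 using $K$ consecutive modules.

A module starts at some layer $\ell$ with an analog value $z$ and a binary flag $\phi$. The first flag is 0. Let $\delta_1,\delta_2,\dots$ be the base-$R$ digits of $z$. For $l=1,\dots,n$, layer $\ell+l$ contains the binary nodes

$$u_{l,c}=\mathbf 1\Big\{z-\sum_{l'<l}\delta_{l'}R^{-l'}-cR^{-l}>0\Big\}=\mathbf 1\{\delta_l\ge c\},\qquad1\le c<R.$$

These are valid nodes because $\delta_{l'}=\sum_cu_{l',c}$. Layer $\ell+n$ also contains copies of $z$ and $\phi$.

Let $\chi(c)\in\{0,1\}$ indicate whether the integer $c$ has a ternary digit 2. Then $\chi(\delta_l)=\sum_c(\chi(c)-\chi(c-1))u_{l,c}$. Layer $\ell+n+1$ can therefore compute

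$$z'=R^n\Big(z-\sum_{l\le n}\delta_lR^{-l}\Big),\qquad\phi'=\mathbf 1\Big\{\phi+\sum_{l\le n}\chi(\delta_l)>0\Big\},$$

and the next module starts from these. In the last module we omit $z'$ and the copy of $z$.

The final flag equals $\beta_{a,j}$. Give class 1 the score $1/2$, class 2 the final flag, and every other class the score 0. This N-shatters $AB$ points. The structure has span at most $n$, exactly $2K-1$ analog nodes, and at most $C_0(A+Kn^2R^2)$ hidden weights, for an absolute constant $C_0\ge1$. All analog values are positive, so linear and ReLU nodes serve equally well.

It remains to choose the parameters. With $\varepsilon=1/(20C_0)$, put

$$A=\lceil\varepsilon p\rceil,\qquad K=\lceil\varepsilon k\rceil,\qquad n=\lceil\varepsilon\tau\rceil,$$

and let $R$ be the least power of 3 exceeding $\rho^{1/4}$. Then $2K-1\le k$, $n\le s$, and

$$\frac{Kn^2R^2}{p}\le9\cdot\frac Kk\cdot\Big(\frac n\tau\Big)^2\cdot\rho^{-1/2}.$$

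Each of the last three factors is at most 1. One of $k,\tau^2,\rho$ is at least $p^{1/3}$, so the corresponding factor is at most $2\varepsilon$ once $p$ exceeds an absolute constant. For such $p$, the number of weights is at most $C_0(2\varepsilon+18\varepsilon)p=p$. Since $r=\Omega(\log(2\rho))$, we obtain $AB=\Omega(p\Phi)$. For bounded $p$, the bound $\Omega(pd)$ already suffices. $\square$

### 4.3 Proof of Theorem 2

Write $A=A(S)$, $B=B(S)$ and $Q=p^{3/2}k^{1/2}$. Since $h(j)\ge B-kj$ for all $j\ge0$, counting the weights that enter binary nodes gives

$$p-A\ge\sum_{j\ge0}h(j)\ge\int_0^{B/k}(B-kx)\,dx=\frac{B^2}{2k}.\tag{3}$$

Let $t$ attain the minimum defining $B$, and put $h=h(t)$. By (3), $t\le\sqrt{2p/k}$ and $h\le\sqrt{2kp}$.

Let $x_1,\dots,x_N$ be N-shattered. Theorem 1 and (1) give $N=O(Q)$ and $q=o(Q)$. In particular $\log N=O(\log p)$, and the last two terms in Lemma 3 are $o(Q)$. It therefore suffices to determine all states at a cost of at most

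$$Akt+Ah+o(Q).\tag{4}$$

**Blocks and phases.** In this proof, a binary node is *heavy* if its fan-in exceeds $t$. If $k\ge\log p$, all other binary nodes are *light*. If $k<\log p$, the other binary nodes are *light* when their fan-in is at most $p^{0.45}$, and *medium* otherwise.

List the hidden nodes layer by layer. We determine their states in this order. The binary nodes before the first analog node are queried one at a time. Each such query involves only the weights entering that node, so together they cost $O(p\log p)$. Each analog node is queried when it is reached, at a total cost of $O(kp\log p)$. This is $o(Q)$ by (1).

The remaining nodes form at most $k$ *blocks*, each a maximal run of binary nodes following an analog node. Let $\alpha\in\mathbb R^A$ be the weights entering analog nodes. When a block is reached, the earlier states are known, so the earlier analog outputs are known polynomials in $\alpha$. For $v$ in the block, $g_{i,v,b}(z_i)$ is thus a known polynomial of degree at most $k+1$ in $\alpha$ and the weights entering $v$.

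Put $\gamma=\lceil p^{0.3}\rceil$. Cut each block into consecutive *phases* with $\gamma$ non-light nodes each, allowing fewer in the last phase. Let $J$ be the total number of phases. Suppose phase $\pi$ has $h_\pi\le\gamma$ heavy nodes and $p_\pi$ incoming weights.

On reaching a phase, we will have for each $i$ a list of at most $2^{h_\pi}\Lambda$ candidates for its outputs, including the true one. The value of $\Lambda$ is given below. As in Step 3 of Section 4.2, one query then selects the true candidates for all $i$. By (2), it costs at most $(A+p_\pi)(h_\pi+\log\Lambda+O(\log p))$. Since $A+p_\pi\le p$, these selections cost in total at most

$$Ah+p\gamma+Jp\big(\log\Lambda+O(\log p)\big).\tag{5}$$

It remains to produce the lists.

**Case 1: $k\ge\log p$.** At the start of each block, ask for the tables of all its light nodes at all inputs. If $p'$ weights enter the block, this query has at most $Np2^t$ polynomials in $A+p'$ variables. Summed over the blocks, the cost is at most

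$$Akt+pt+O(kp\log p).$$

Enumerating the heavy outputs of each phase now gives lists with $\Lambda=1$. We have $pt\le\sqrt2\,Q/k=o(Q)$ and $p\gamma=o(Q)$. Also $J\le k+h/\gamma$, so $Jp\log p=o(Q)$. Together with (5), this proves (4).

**Case 2: $k<\log p$.** Now the term $pt$ may be of order $Q$. We avoid it by asking for only a few of the medium tables and using them to predict the others. Below, $\tilde O$ hides fixed powers of $\log p$, and hence of $k$. There are at most $p^{0.55}$ medium nodes, so $J=\tilde O(p^{0.25})$.

Multiplying the weights entering a binary node by a positive number changes no output. We may therefore assume that every positive value $g_{i,v,b}(z_i)$ is at least 1. We treat each block as follows.

*Step 1: light tables.* Ask for all light tables of the block. This costs $O(p^{1.45})$.

*Step 2: a small set of medium nodes.* For a medium node $v$ of the block, let $C_{i,v}\subseteq\mathbb R^k$ be the polyhedron with one constraint for each assignment $b$:

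$$g_{i,v,b}(z)\ge1\quad\text{if }g_{i,v,b}(z_i)>0,\qquad\quad g_{i,v,b}(z)\le0\quad\text{otherwise}.$$

It contains $z_i$, and each of its points reproduces the true table of $v$ at $x_i$. For a set $I$ of medium nodes of the block, let $\zeta_i(I)$ be the least-norm point of $\bigcap_{v\in I}C_{i,v}$. Let $V_i(I)$ be the set of medium nodes $v$ of the block with $\zeta_i(I)\notin C_{i,v}$.

Put $\lambda=\lceil p^{0.2}\rceil$. We claim that some set $T$ of $\tilde O(p^{0.35})$ medium nodes of the block satisfies

$$|V_i(T)|\le\lambda\quad\text{for all }i.\tag{6}$$

If the block has no medium nodes, take $T=\emptyset$. Otherwise, note that there are at most $Z=N(p+1)^k$ sets $V_i(I)$ with $|I|\le k$. Draw $\lceil(p^{0.55}/\lambda)\ln(2Z)\rceil$ medium nodes of the block independently and uniformly. A given set of more than $\lambda$ nodes is missed with probability at most $1/(2Z)$. So some outcome $T$ meets every $V_i(I)$ with $|I|\le k$ and $|V_i(I)|>\lambda$.

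By Lemma 4, for each $i$ we have $\zeta_i(T)=\zeta_i(I)$ for some $I\subseteq T$ with $|I|\le k$. The set $V_i(I)=V_i(T)$ is disjoint from $T$, so it has at most $\lambda$ elements. This proves (6).

The set $T$ depends on $w$. Choose it by a fixed rule and ask for it, at a cost of at most $p$. The number $\nu$ of weights entering $T$ is at most $t|T|=\tilde O(p^{0.85})$. Now ask for the tables of the nodes of $T$ at all inputs. This costs at most

$$(A+\nu)(t+O(\log p))=At+\tilde O(p^{1.35}).$$

*Step 3: a formula for $\zeta_i(T)$.* For each $i$, consider all systems $Fz=c$ of at most $k$ equations of the form $g_{i,v,b}(z)=0$ or $g_{i,v,b}(z)=1$, with $v\in T$. There are at most $(2p2^t+1)^k$ such systems. When $\det(FF^\top)>0$, the system gives the point $\zeta=F^\top(FF^\top)^{-1}c$. This point is a rational function of degree $O(k)$ in the $\nu$ weights entering $T$.

For all $i$ at once, ask for the signs of these determinants. After clearing denominators, ask also for the signs of

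$$g_{i,v,b}(\zeta),\qquad g_{i,v,b}(\zeta)-1,\qquad\|\zeta\|^2-\|\zeta'\|^2,$$

for all $v\in T$, all $b$, and all such points $\zeta,\zeta'$ belonging to $i$. Only $\nu$ weights occur, so the cost is $O(\nu k(t+\log p))=\tilde O(p^{1.35})$.

Together with the tables of $T$, the answers show which of these points lie in $\bigcap_{v\in T}C_{i,v}$, and which of those has least norm. By Lemma 4, that point is $\zeta_i(T)$. We therefore know a rational formula for $\zeta_i(T)$ that does not involve $\alpha$.

*Step 4: the lists.* On reaching a phase $\pi$ of the block, consider for each $i$ all assignments of outputs to its non-light nodes. There are at most $2^\gamma$ of them. Given an assignment, the light tables fix the other outputs of the phase, and hence the parent values $b$ of each medium node $v$.

Ask for the signs of all the resulting values $g_{i,v,b}(\zeta_i(T))$. By Step 3, these are signs of polynomials of degree $O(k)$ in at most $\nu+p_\pi$ weights. The cost is at most $(\nu+p_\pi)(\gamma+O(\log p))$. Over all phases of all blocks, it is $\tilde O(J\nu\gamma+p\gamma)=\tilde O(p^{1.4})$.

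Call a medium node *exceptional* for an assignment if its assigned output differs from $\mathbf 1\{g_{i,v,b}(\zeta_i(T))>0\}$. Keep the assignments with at most $\lambda$ exceptional nodes. The true assignment is kept by (6), since its exceptional nodes lie in $V_i(T)$. An assignment can be reconstructed node by node from its heavy outputs and its set of exceptional nodes. We thus obtain lists with $\Lambda=(\gamma+1)^\lambda$.

With this $\Lambda$, the cost (5) is $Ah+\tilde O(p^{1.45})$. Steps 1–4 cost at most $Akt+\tilde O(p^{1.45})$ over all blocks. Since $Q\ge p^{1.5}$, this proves (4). $\square$

### 4.4 Proof of Theorem 3

By Theorem 2 and (3), every structure satisfies

$$d_N(\Pi_S)\le A(S)\sqrt{2k\,(p-A(S))}+o\big(p^{3/2}k^{1/2}\big).$$

On $[0,1]$, the function $a\mapsto a\sqrt{2(1-a)}$ has maximum $(2/3)^{3/2}$, attained only at $a=2/3$. This gives the upper bound and the assertion about extremal structures.

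For the lower bound, put $n=\lfloor\sqrt{2p/(3k)}\rfloor$ and $B=kn$, and let $A$ be an integer to be chosen. Take the $AB$ inputs $(\mathbf e_a,\mathbf e_j,1)\in\mathbb R^A\times\mathbb R^B\times\mathbb R$, where $\mathbf e_a$ and $\mathbf e_j$ are standard basis vectors. Given $\beta_{a,j}\in\{0,1\}$, the first analog node uses $A$ weights to output

$$z=\sum_{l=1}^B\beta_{a,l}2^{-l}+2^{-B-1}.$$

The first $n$ binary digits of $z$ are computed successively by the nodes

$$u_l=\mathbf 1\Big\{z-\sum_{l'<l}2^{-l'}u_{l'}-2^{-l}>0\Big\},\qquad l=1,\dots,n.$$

Node $u_l$ uses $l+1$ weights, and the term $2^{-B-1}$ in $z$ rules out ties. The next analog node outputs the positive number $2^n(z-\sum_{l\le n}2^{-l}u_l)$, using $n+1$ weights, and we repeat. With $k$ analog nodes, we obtain binary nodes that output $\beta_{a,1},\dots,\beta_{a,B}$.

Next add the $B$ nodes $\mathbf 1\{\beta_{a,l}+(\mathbf e_j)_l-1>0\}$. The last hidden layer contains their disjunction, which equals $\beta_{a,j}$, and a constant node. With the output scores used in Section 4.2, all $AB$ inputs are N-shattered.

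The number of hidden weights is

$$A+kn^2/2+O(kn)\le A+p/3+O(\sqrt{kp}).$$

We may therefore take $A=2p/3-O(\sqrt{kp})$. Since $k=o(p)$, this gives $AB=(1-o(1))\sqrt k\,(2p/3)^{3/2}$. $\square$
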